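# Follow-the-Perturbed-Leader Caching with Compressed Counts: A Corrected Regret Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The caching policy FTPL-JL replaces per-file request counts by a $k$-dimensional random projection. Its main published guarantee is an expected regret of at most $\sqrt{2C(1+\ln N)T}$ for every $k$. We show that this statement is false, so it cannot be proved at full strength. We give a short elementary proof of a corrected bound, with the same leading term and an additional term of order $CT\sqrt{(\ln N)/k}$. For large catalogs, the additional term is necessary up to a factor $\mathcal O(\sqrt{\ln N})$. The same proof gives the published bound, with its exact constant, when the projection is replaced by $\mathcal O(\sqrt{CT\ln N})$ deterministic counters.**

***Index Terms*—caching, regret, Follow-the-Perturbed-Leader, random projections, frequent items.**

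## I. Introduction

A cache holds $C$ out of $N$ files and must choose them before seeing the requests. Online learning provides policies whose regret over any $T$ requests grows as $\sqrt T$ [2]. One of the simplest is Follow-the-Perturbed-Leader (FTPL) [3], [4], which adds noise to the request counts and caches the $C$ leading files. It needs one counter per file.

Several policies lower this cost. TinyLFU [6] uses approximate counters and has no regret guarantee. NFPL [5] samples the requests and retains sublinear regret. Zhang, Alouf, and Neglia [1] proposed FTPL-JL, which compresses the counts to $k$ numbers with a Johnson-Lindenstrauss (JL) matrix [7]. Their main result [1, Thm. 2] asserts that, whatever the value of $k$,

$$\mathbb E[R_T]\le\sqrt{2CLT},\qquad L\triangleq 1+\ln N. \tag{1}$$

Our objective was a simpler proof of (1). **This cannot be achieved as stated, because (1) is false for FTPL-JL.** With probability $(2/3)^k$, a given column of the matrix is zero, and the policy is then blind to the requests for that file. We prove the following instead:

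- FTPL-JL satisfies $\mathbb E[R_T]\le\sqrt{2CLT}+18CT\sqrt{L/k}$. It satisfies (1) itself when $k\ge 2592\,CL^2T$ and $T\ge 8CL$ (Corollary 1).
- With $\lfloor\sqrt{2CLT}\rfloor$ Misra-Gries counters [11] in place of the projection, (1) holds for all $N$, $C$, and $T$ (Corollary 2).
- The second regret bound of [1], its Theorem 3, is true and has a proof of a few lines (Theorem 2).
- FTPL-JL has linear regret for every fixed $k$, and a term of order $CT/\sqrt k$ is unavoidable (Theorem 3).

The analysis in [1] follows [8]–[10]: it smooths a potential, expands it to second order, and bounds a Hessian. We keep the potential but do not differentiate it. A request moves a single coordinate, so the loss in one step is bounded by the area of a triangle. This gives the factor $1/2$ needed for the constant in (1). Conditioning on all noise coordinates but one, and then using the exponential tail, is an idea of Kalai and Vempala [3]. To handle estimates that are outdated and may decrease, we apply the potential to discounted running maxima. The upper bounds use no lemma of [1], no earlier regret bound, and not even the JL lemma.

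Section II sets up the problem and Section III describes FTPL-JL. Section IV contains the upper bounds and Section V the counterexamples. Section VI concludes.

## II. Problem Description and Background

We use the model of [1], with $1\le C<N$, and write $z^+=\max(z,0)$.

**Request.** The requests $g_1,\dots,g_T\in[N]$ are arbitrary and fixed in advance. Let $p_t<t$ be the time of the previous request for $g_t$, with $p_t=0$ if there is none.

**Popularity.** The number of requests for file $i$ up to time $t$ is $n_{t,i}$.

**Popularity estimate.** The policy has estimates $\hat{\boldsymbol n}_t\in\mathbb R^N$, with $\hat{\boldsymbol n}_0=\boldsymbol 0$. The *score* of file $i$ is
$$s_{t,i}=\hat n_{t,i}+\eta\gamma_i .$$
The $\gamma_i$ are independent exponential variables of mean 1, drawn once and independently of the estimates. (The rate $\lambda$ of [1] is absorbed into $\eta$.) Ties between files have probability zero.

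**Decision.** Two rules appear in [1]. They can differ when an estimate decreases, so we treat both.

- The *eager rule* [1, Eq. (11)] serves request $t$ from the $C$ files with the largest scores $s_{t-1,i}$.
- The *lazy rule* [1, Alg. 1] starts from the $C$ files with the largest scores $s_{0,i}$. After a miss at time $t$, file $g_t$ replaces the cached file of lowest score if $s_{t,g_t}$ exceeds that score.

**Reward.** Let $h_t=1$ if request $t$ is a hit, and $h_t=0$ otherwise.

**Regret.** Let $\Phi(\boldsymbol v)$ be the sum of the $C$ largest entries of $\boldsymbol v$. Then
$$R_T=\Phi(\boldsymbol n_T)-\sum_{t=1}^T h_t .$$
If $\theta$ is the $C$-th largest of the entries $v_j$ with $j\ne g$, we have
$$\Phi(\boldsymbol v)=(v_g-\theta)^+ + \big(\text{sum of the $C$ largest } v_j,\ j\ne g\big). \tag{2}$$

**Learning rate.** The rate used for (1) in [1, App. A] is $\eta_*=\sqrt{T/(2CL)}$. It satisfies
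$$\eta_*CL+\frac{T}{2\eta_*}=\frac{T}{\eta_*}=\sqrt{2CLT}. \tag{3}$$
The pseudocode of [1] lists $\sqrt2\,\eta_*$ instead. Our counterexamples hold for every rate.

## III. The FTPL-JL Algorithm

Let $\boldsymbol\Pi$ be a $k\times N$ matrix with independent entries equal to $+1,0,-1$ with probabilities $\frac16,\frac23,\frac16$. FTPL-JL stores $\boldsymbol y_t=\boldsymbol\Pi\boldsymbol n_t$. At time $t$ it updates only the estimate of the requested file $g=g_t$:

$$\hat n_{t,g}=\frac{3\|\boldsymbol y_t\|_2^2-3\|\boldsymbol y_{t-1}\|_2^2-k}{2k}=(\boldsymbol G\boldsymbol n_{t-1})_g+\frac{G_{gg}-1}{2}, \tag{4}$$

where $\boldsymbol G=\frac3k\boldsymbol\Pi^{\top}\boldsymbol\Pi$. The second equality comes from expanding $\|\boldsymbol y_{t-1}+\boldsymbol\Pi_g\|_2^2$.

Our main bound needs only the following property. For $\epsilon,B\ge0$, we call estimates *$(\epsilon,B)$-regular* if only coordinate $g_t$ changes at time $t$ and, for all $t$ and $i$,

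$$\hat n_{t,g_t}-\hat n_{t-1,g_t}\le 1+\epsilon(t-p_t),\qquad \hat n_{T,i}\ge n_{T,i}-B. \tag{5}$$

Exact counts are $(0,0)$-regular.

**Proposition 1.** *Let $\boldsymbol\Delta=\boldsymbol G-\boldsymbol I$ and $\epsilon=\max_{i,j}|\Delta_{ij}|$. The estimates (4) are $(\epsilon,1+\epsilon T)$-regular, and $\mathbb E[\epsilon]\le6\sqrt{L/k}$.*

*Proof.* Equation (4) reads
$$\hat n_{t,g}=n_{t,g}-1+\tfrac12\Delta_{gg}+\sum_{\tau=1}^{t-1}\Delta_{g g_\tau}.$$
At the first request for $g$, this is at most $\epsilon t$. At each later one, the count has grown by 1 and the sum has gained $t-p_t$ terms. At the last one, it is at least $n_{T,g}-1-\epsilon T$. Files that are never requested have exact estimates. This proves (5).

Hoeffding's lemma [12] states that $\mathbb E[e^{\mu W}]\le e^{\mu^2w^2/8}$ if $W$ is centered and lies in an interval of length $w$. Each $\Delta_{ij}$ is an average of $k$ independent such variables with $w=6$. Hence, for $\mu>0$,
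$$e^{\mu\mathbb E[\epsilon]}\le\sum_{i,j}\mathbb E\big[e^{\mu\Delta_{ij}}+e^{-\mu\Delta_{ij}}\big]\le 2N^2e^{9\mu^2/(2k)}.$$
Take logarithms, use $\ln(2N^2)\le2L$, and set $\mu=\frac23\sqrt{kL}$. □

## IV. Regret Guarantees Evaluation

We start with two facts about exponential noise. The first bounds the loss in one step, and the second bounds the cost of the perturbation.

**Lemma 1.** *Let $X=\eta\gamma_g+Y$, with $Y$ independent of $\gamma_g$. For all $a,\delta\ge0$,*
$$\mathbb E\big[(X+\delta)^+-X^+\big]\le\delta\,\mathbb P(X>a)+\frac{(a+\delta)^2}{2\eta}.$$

*Proof.* The difference equals $\delta$ if $X>a$, vanishes if $X\le-\delta$, and is at most $X+\delta$ in between. The density of $X$ is at most $1/\eta$, and $\int_{-\delta}^a(z+\delta)\,dz=(a+\delta)^2/2$. □

**Lemma 2.** *For every $\boldsymbol n\in\mathbb R^N$,*
$$\Phi(\boldsymbol n)\le\mathbb E\big[\Phi(\boldsymbol n+\eta\boldsymbol\gamma)-\Phi(\eta\boldsymbol\gamma)\big]+\eta C\ln\frac NC .$$

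*Proof.* Keeping the $C$ leading coordinates of $\boldsymbol n$ gives $\mathbb E[\Phi(\boldsymbol n+\eta\boldsymbol\gamma)]\ge\Phi(\boldsymbol n)+\eta C$. For $z=\ln(N/C)$, the standard bound $\Phi(\boldsymbol\gamma)\le Cz+\sum_i(\gamma_i-z)^+$ gives $\mathbb E[\Phi(\boldsymbol\gamma)]\le Cz+Ne^{-z}=Cz+C$. Multiply the latter by $\eta$ and subtract. □

The following theorem is our replacement for [1, Thm. 2].

**Theorem 1.** *Fix $(\epsilon,B)$-regular estimates and let $\eta\ge1$. Under either rule,*
$$\mathbb E_{\boldsymbol\gamma}[R_T]\le\eta C\ln\frac NC+\frac{T}{2\eta}+C(B+2\epsilon T).$$

The proof applies Lemma 1 with $a+\delta=1$ at each step and sums (see Appendix A).

Now take $\eta=\eta_*$. If $\eta_*<1$, then (1) holds for any policy, by (3) and $R_T\le T$. We may therefore assume $\eta_*\ge1$ in the next two proofs. Since $\ln(N/C)\le L-1$, Theorem 1 and (3) give

$$\mathbb E_{\boldsymbol\gamma}[R_T]\le\sqrt{2CLT}+C(B+2\epsilon T-\eta_*). \tag{6}$$

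**Corollary 1.** *For every $k$, and under either rule, FTPL-JL with rate $\eta_*$ satisfies*
$$\mathbb E[R_T]\le\sqrt{2CLT}+18\,CT\sqrt{L/k}.$$
*If $T\ge8CL$ and $k\ge2592\,CL^2T$, it satisfies (1).*

*Proof.* By Proposition 1, the last term of (6) has mean at most $C(1+18T\sqrt{L/k}-\eta_*)$. This gives the first claim. The two further conditions say that $1\le\eta_*/2$ and $18T\sqrt{L/k}\le\eta_*/2$, so this mean is then nonpositive. □

A projection of that size saves no memory, since at most $T$ exact counts are nonzero. We can obtain (1) with far less memory by using the counters of Misra and Gries [11]. All counters start at zero, and only the positive ones are stored. At time $t$:

1. Add 1 to the counter of $g_t$.
2. If $k+1$ counters are now positive, subtract 1 from each of them.
3. Set $\hat n_{t,g_t}$ to the counter of $g_t$, and leave the other estimates unchanged.

**Corollary 2.** *With these estimates, $k=\lfloor\sqrt{2CLT}\rfloor$, and rate $\eta_*$, either rule satisfies*
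$$\mathbb E[R_T]\le\sqrt{2C(1+\ln N)T}.$$

*Proof.* A counter rises only when its file is requested, and then by 1. Each subtraction round removes $k+1$ of the $T$ units ever added, so no counter loses more than $T/(k+1)$ in total. The estimates are thus $(0,T/(k+1))$-regular. By (3), $T/(k+1)<\eta_*$, and (6) gives the claim. □

The lazy rule stores only the $k$ counters and the estimates of the $C$ cached files. With their file indices, these take $\mathcal O((k+C)\log(NT))$ bits. As in [1], this count excludes the noise, which is treated as recomputable from the file index.

Lemma 1 also covers estimates with no regularity at all.

**Theorem 2.** *Fix arbitrary estimates and let $\eta>0$. Under the eager rule,*
$$\mathbb E_{\boldsymbol\gamma}[R_T]\le\eta C\ln\frac NC+\frac1{2\eta}\sum_{t=1}^T\big(1+\|\boldsymbol n_{t-1}-\hat{\boldsymbol n}_{t-1}\|_1\big)^2 .$$

The proof is in Appendix B. The eager rule is the one analyzed in [1], and $\ln(N/C)<1+\ln N$. Theorem 2 therefore implies [1, Thm. 3], including its strict inequality.

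## V. Counterexamples

We now show that the dependence on $k$ cannot be removed.

**Theorem 3.** *Consider FTPL-JL under either rule, with any $k$, $T$, and $\eta>0$.*

*(a) For some request sequence, $\mathbb E[R_T]\ge(1-C/N)\,(2/3)^k\,T$.*

*(b) If $C\ge2$ and $N\ge2C^2$, then for some request sequence,*
$$\mathbb E[R_T]\ge\frac{C-1}{64}\left\lfloor\frac{T}{\max(12\sqrt k,\,2C)}\right\rfloor .$$

Neither sequence depends on $\boldsymbol\Pi$ or $\boldsymbol\gamma$ (see Appendix C).

### A. Consequences

By (a), inequality (1) fails for every $N$, $C$, and $k$ once $T$ is large. For example, take $N=2$, $C=k=1$, and $T=100$. The expected regret exceeds 33, while the right side of (1) is below 19.

Part (b) shows that avoiding zero columns does not help. Under its hypotheses, and for $C^2/36\le k\le T^2/144$, it gives
$$\mathbb E[R_T]\ge \frac{CT}{3072\sqrt k}.$$
The additional term in Corollary 1 is thus tight up to a factor $\mathcal O(\sqrt L)$. Moreover, for such $N$ and $C$ and large $T$, (1) requires $k=\Omega(CT/L)$. The sufficient dimension in Corollary 1 is larger only by a factor $\mathcal O(L^3)$.

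### B. The gap in the published proof

Let $\tilde\Phi(\boldsymbol n)=\mathbb E[\Phi(\boldsymbol n+\eta\boldsymbol\gamma)]$. Equation (16) of [1] asserts that $\nabla\tilde\Phi(\boldsymbol n)=\eta^{-1}\tilde\Phi(\boldsymbol n)\mathbf 1$. The entries on the left are caching probabilities and sum to $C$. At $\boldsymbol n=\boldsymbol0$, those on the right sum to at least $NC$. The integration by parts behind this formula omits the boundary term of the exponential density at zero.

The formula makes each caching probability appear convex in $\hat{\boldsymbol n}$. This is what allows [1] to remove the estimation error by Jensen's inequality.

Separately, the mean of (4) is $n_{t,g}-1$, and not $n_{t,g}$ as stated in [1, Prop. 1]. This offset is not the cause of the failure: the proof of Theorem 3(b) still holds if 1 is added to (4).

## VI. Conclusions

The dimension-free regret bound claimed for FTPL-JL does not hold. The projection costs an additional regret of order $CT/\sqrt k$, up to a logarithmic factor. A one-dimensional argument proves the corrected bound for both decision rules. It also proves the bound originally claimed, with its constant, for a policy that keeps $\lfloor\sqrt{2C(1+\ln N)T}\rfloor$ deterministic counters. We have not determined whether this number of counters is optimal.

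## References

[1] Xufeng Zhang, Sara Alouf, and Giovanni Neglia. Memory-efficient online caching policies with regret guarantees. In *IFIP Networking*, 2025.

[2] Georgios S. Paschos, Apostolos Destounis, Luigi Vigneri, and George Iosifidis. Learning to cache with no regrets. In *IEEE INFOCOM*, pages 235–243, 2019.

[3] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[4] Rajarshi Bhattacharjee, Subhankar Banerjee, and Abhishek Sinha. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 4(2):1–31, 2020.

[5] Younes Ben Mazziane, Francescomaria Faticanti, Giovanni Neglia, and Sara Alouf. No-regret caching with noisy request estimates. In *IEEE VCC*, pages 341–346, 2023.

[6] Gil Einziger, Roy Friedman, and Ben Manes. TinyLFU: A highly efficient cache admission policy. *ACM Trans. Storage*, 13(4):1–31, 2017.

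[7] Dimitris Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4):671–687, 2003.

[8] Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. Online linear optimization via smoothing. In *COLT*, pages 807–823, 2014.

[9] Alon Cohen and Tamir Hazan. Following the perturbed leader for online structured learning. In *ICML*, pages 1034–1042, 2015.

[10] Naram Mhaisen, Abhishek Sinha, Georgios Paschos, and George Iosifidis. Optimistic no-regret algorithms for discrete caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 6(3):1–28, 2022.

[11] Jayadev Misra and David Gries. Finding repeated elements. *Science of Computer Programming*, 2(2):143–152, 1982.

[12] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

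## Appendix

### A. Proof of Theorem 1

Define the discounted running maxima
$$v_{t,i}=\max_{0\le\tau\le t}\,(s_{\tau,i}-2\epsilon\tau).$$
Each $v_{t,i}$ is a constant plus $\eta\gamma_i$, and only coordinate $g_t$ can change at time $t$. We have $\boldsymbol v_0=\eta\boldsymbol\gamma$ and, by (5),
$$\Phi(\boldsymbol n_T+\eta\boldsymbol\gamma)\le\Phi(\boldsymbol v_T)+C(B+2\epsilon T).$$
By Lemma 2, the theorem follows by summing over $t$ the inequality

$$\mathbb E\big[\Phi(\boldsymbol v_t)-\Phi(\boldsymbol v_{t-1})\big]\le\mathbb E[h_t]+\frac1{2\eta}. \tag{7}$$

To prove (7), write $g=g_t$ and $p=p_t$. Let $\theta$ be the $C$-th largest of the $v_{t-1,j}$ with $j\ne g$; it is independent of $\gamma_g$. Set
$$a=\epsilon(t-p),\qquad\delta=1-a,\qquad u=s_{p,g}-2\epsilon p,\qquad X=u-\theta .$$

**Upper bound on the increase.** We have $v_{t-1,g}\ge u$, and (5) gives $s_{t,g}-2\epsilon t\le u+\delta$. If $\delta\le0$, then $\boldsymbol v_t=\boldsymbol v_{t-1}$ and (7) holds. Otherwise, coordinate $g$ either stays fixed or moves upward within $[u,u+\delta]$. By (2), $\Phi$ then grows by at most $(X+\delta)^+-X^+$. Lemma 1 yields
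$$\mathbb E\big[\Phi(\boldsymbol v_t)-\Phi(\boldsymbol v_{t-1})\big]\le(1-a)\,\mathbb P(X>a)+\frac1{2\eta}. \tag{8}$$

**Lower bound on the hit probability.** Suppose that request $t$ is a miss. Then at some time $\tau\in[p,t-1]$, there were $C$ files $j\ne g$ with $s_{\tau,j}\ge s_{\tau,g}=s_{p,g}$:

- Under the eager rule, take $\tau=t-1$.
- Under the lazy rule, take the first $\tau\ge p$ such that $g$ is outside the cache at the end of step $\tau$. At that step $g$ was left out initially, refused, or evicted, so all $C$ cached files score at least as much as $g$.

These $C$ files satisfy $v_{t-1,j}\ge s_{p,g}-2\epsilon t=u-2a$. A miss therefore implies $\theta\ge u-2a$, that is, $X\le2a$. Conditioning on $\theta$ and using $\mathbb P(\eta\gamma_g>z)=\min(1,e^{-z/\eta})$, we get
$$\mathbb E[h_t]\ge\mathbb P(X>2a)\ge e^{-a/\eta}\,\mathbb P(X>a)\ge(1-a)\,\mathbb P(X>a),$$
where the last step uses $\eta\ge1$. With (8), this proves (7). □

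### B. Proof of Theorem 2

Take $\boldsymbol v_t=\boldsymbol n_t+\eta\boldsymbol\gamma$. Fix $t$, and let $g=g_t$ and $a=\|\boldsymbol n_{t-1}-\hat{\boldsymbol n}_{t-1}\|_1$. Let $\theta$ be the $C$-th largest of the $v_{t-1,j}$ with $j\neq g$, and let $X=v_{t-1,g}-\theta$.

On a miss, $C$ files $j\ne g$ have $s_{t-1,j}\ge s_{t-1,g}$, and hence $v_{t-1,j}\ge v_{t-1,g}-a$. So a miss implies $X\le a$. By (2) and Lemma 1 with $\delta=1$,
$$\mathbb E\big[\Phi(\boldsymbol v_t)-\Phi(\boldsymbol v_{t-1})\big]\le\mathbb E[h_t]+\frac{(1+a)^2}{2\eta}.$$
Sum over $t$ and apply Lemma 2. □

### C. Proof of Theorem 3

Both sequences request at most $C$ distinct files. Hence $R_T$ is the number of misses and is never negative.

**Part (a).** Request file 1 at every step. With probability $(2/3)^k(1-C/N)$, the first column of $\boldsymbol\Pi$ is zero and file 1 is not initially cached. By (4), its estimate is then $-1/2$ after every request, and no other score changes. All $T$ requests are misses.

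**Part (b).** Let $m=\lfloor T/\max(12\sqrt k,2C)\rfloor$. We may assume $m\ge1$. Request file 1 exactly $T-(C-1)m\ge T/2$ times. Then request files $2,\dots,C$ in consecutive blocks of length $m$.

Let $\mathcal A$ be the event that none of the files $1,\dots,C$ is initially cached. It depends only on $\boldsymbol\gamma$, and $\mathbb P(\mathcal A)\ge1-C^2/N\ge1/2$. Let $\beta$ be the lowest initial score in the cache.

On $\mathcal A$, every cached file always has score at least $\beta$. Under the eager rule, this holds because the $C$ initial files keep their scores. Under the lazy rule, no cached score ever decreases: a file $j\le C$ can enter only during its block, and by (4) each further request in that block adds $G_{jj}\ge0$ to its estimate.

Fix $i\in\{2,\dots,C\}$. Let $\boldsymbol n$ be the popularity vector just before block $i$, and let $Z=(\boldsymbol G\boldsymbol n)_i$. By (4) and $G_{ii}\le3$, all estimates of $i$ during its block are at most $Z+3m$. If $\mathcal A$ holds and $Z\le-3m$, the score of $i$ never exceeds $\eta\gamma_i<\beta$, so its $m$ requests are all misses. Since $Z$ is independent of $\mathcal A$, it suffices to show that $\mathbb P(Z\le-3m)\ge1/32$ and to sum over $i$.

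The variables $\xi_{lj}=\sqrt3\,\Pi_{lj}$ are independent and symmetric, with second moment 1 and fourth moment 3. We can write
$$Z=\frac1k\sum_{l=1}^k\xi_{li}\sum_{j<i}n_j\xi_{lj}.$$
The $k$ summands are independent and symmetric, with second moment $\|\boldsymbol n\|_2^2$ and fourth moment $9\|\boldsymbol n\|_2^4$. Therefore
$$\sigma^2\triangleq\mathbb E[Z^2]=\frac{\|\boldsymbol n\|_2^2}{k}\ge\frac{T^2}{4k},\qquad\mathbb E[Z^4]=\Big(3+\frac6k\Big)\sigma^4\le9\sigma^4 .$$

The Paley-Zygmund inequality [12] states that $\mathbb P(W\ge\alpha\,\mathbb E[W])\ge(1-\alpha)^2\,\mathbb E[W]^2/\mathbb E[W^2]$ for $0<\alpha<1$ and $W\ge0$ with $0<\mathbb E[W^2]<\infty$. Taking $W=Z^2$ and $\alpha=1/4$ gives $\mathbb P(|Z|\ge\sigma/2)\ge1/16$. By symmetry, $\mathbb P(Z\le-\sigma/2)\ge1/32$. Finally, $\sigma/2\ge T/(4\sqrt k)\ge3m$. □
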